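\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title[Variances of quasi-arithmetic means]{Short proofs of the variance limit theorems for complex-valued quasi-arithmetic means with applications to the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akaoka, Okamura and Otobe determined the asymptotic variances of the complex-valued geometric and M\"obius means of independent, identically distributed real random variables with a moment of some positive order.
We give elementary proofs of both limits in full generality.
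The first follows from the factorization of $a^n-b^n$ and dominated convergence.
The second follows from an identity for the reciprocal and H\"older's inequality, and comes with an explicit error bound.
Neither proof uses a central limit theorem, a large deviation estimate or a truncation.
We also derive the consequences for estimating the parameters of the Cauchy distribution.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Averaging $n$ independent and identically distributed (i.i.d.) random variables divides their variance by $n$.
For a heavy-tailed law this is of no help, and the average of a Cauchy sample is as dispersed as a single observation.
A remedy is to transform the data, average, and transform back.
This produces the quasi-arithmetic means of Kolmogorov \cite{Kolmogorov}, among them the geometric and harmonic means.

For positive data, the standard errors of these two means were studied by Norris \cite{Norris}, and the convergence of their moments by Pakes \cite{Pakes}.
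De Carvalho \cite{Carvalho} proved asymptotic normality for general real generators.
Akaoka, Okamura and Otobe \cite{AOO1} admitted data of both signs by using complex-valued generators.
Their main result \cite[Theorems 2.1 and 3.1]{AOO1} is the variance formula \eqref{goal} below for the logarithm and for a M\"obius transformation.

We know two earlier proofs of this result.
In \cite{AOO1}, the logarithm is treated by repeated use of l'Hospital's rule.
The M\"obius transformation is treated by localization, a complex Rolle theorem, a large deviation bound and a separate estimate of the bias.
The same authors later obtained both cases from a theorem on general generators \cite[Theorem 3.2]{AOO2}.
That proof also localizes. It then uses the central limit theorem and uniform integrability for the tails, and the delta method and a truncation for the bias.

The purpose of this note is to prove the result without any of these steps.
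For the geometric mean, we bound $n$ times the variance above and below by multiples of the variance of a function of {\it one} observation, and then pass to the limit under a single integral.
For the M\"obius mean, we apply the triangle inequality to the {\it standard deviation}.
This ignores constants, so the bias never appears, and the remainder has an exact form that is bounded on the whole probability space at once.
Each proof takes about half a page.

The limit formulas are those of \cite{AOO1}, and the ingredients are classical.
The exact variance of a product of independent factors is in Goodman \cite{Goodman} and is also used in \cite{AOO1}.
The function of one observation is the power transform of Box and Cox \cite{BoxCox}.
Bounding a Taylor remainder by higher moments is the usual delta method for moments; see Oehlert \cite{Oehlert}.
From \cite{AOO1} we borrow the estimate \eqref{inverse}, which we prove again.

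\subsection{Framework}

Write $\HH$ for the open upper half-plane.
On $\overline{\HH}\setminus\{0\}$ we use $\log z=\log|z|+i\arg z$ with $0\le\arg z\le\pi$, and $z^t=\exp(t\log z)$.
For a complex random variable $V$ and $p>0$, put $\|V\|_p:=E[|V|^p]^{1/p}$. This is nondecreasing in $p$ by Jensen's inequality.
We write $V\in L^{0+}$ if $\|V\|_\delta<\infty$ for some $\delta>0$.
The variance of an integrable $V$ is
\[ \Var(V):=E\left[|V-E[V]|^2\right]=E\left[|V|^2\right]-|E[V]|^2\in[0,\infty]. \]

Let $X_1,X_2,\dots$ be i.i.d.\ real random variables, let $\alpha\in\overline{\HH}$, and put
\[ Z_j:=X_j+\alpha . \]
We assume $P(Z_1=0)=0$, which is weaker than the continuity of $X_1$ assumed in \cite{AOO1}.
The quasi-arithmetic mean with generator $f$ is $M_n:=f^{-1}\big(\frac1n\sum_{j=1}^nf(X_j)\big)$, and the formula to be proved is
\begin{equation}\label{goal}
\lim_{n\to\infty}n\Var(M_n)=\left|(f^{-1})'\big(E[f(X_1)]\big)\right|^2\Var(f(X_1))
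\end{equation}
for $f(x)=\log(x+\alpha)$ and $f(x)=1/(x+\alpha)$.

\begin{Def}
The means with these two generators are the {\it geometric mean} and the {\it M\"obius mean},
\[ G_n:=\prod_{j=1}^nZ_j^{1/n}-\alpha\quad(\alpha\in\overline{\HH}),\qquad
C_n:=\bigg(\frac1n\sum_{j=1}^n\frac1{Z_j}\bigg)^{-1}-\alpha\quad(\alpha\in\HH). \]
\end{Def}

Sections 2 and 3 prove \eqref{goal} for $G_n$ and $C_n$ respectively, and can be read independently.
Section 4 specializes the results to Cauchy samples.

\section{Limit theorem for the geometric mean}

\begin{Thm}[variance of the geometric mean]\label{thm-G}
Let $\alpha\in\overline{\HH}$ and $X_1\in L^{0+}$. Then
\begin{equation}\label{limit-G}
\lim_{n\to\infty}n\Var(G_n)=\exp\big(2E[\log|Z_1|]\big)\Var(\log Z_1)
\end{equation}
holds in $[0,\infty]$ whenever the right-hand side is defined, that is, whenever $\log Z_1$ is integrable.
\end{Thm}

This is \cite[Theorem 2.1]{AOO1}, where the integrability of $\log Z_1$ is left implicit.
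It is automatic for $\alpha\in\HH$; for real $\alpha$, see Remark \ref{rem-G}.
The case of an infinite limit is also considered in \cite[Proposition 3.3]{AOO2}.

\begin{proof}
Fix $\delta>0$ with $\|Z_1\|_\delta<\infty$, and let $n\ge4/\delta$. Put
\[ Y:=\log Z_1,\quad W_n:=n\big(Z_1^{1/n}-1\big),\quad
a_n:=E\big[|Z_1^{1/n}|^2\big],\quad b_n:=\big|E\big[Z_1^{1/n}\big]\big|^2 . \]
Then $a_n-b_n=\Var(W_n)/n^2$, and $\Var(G_n)=a_n^n-b_n^n$ by independence.
Since $nb^{n-1}(a-b)\le a^n-b^n\le na^{n-1}(a-b)$ for $a\ge b\ge0$, we get
\begin{equation}\label{sandwich}
b_n^{n-1}\Var(W_n)\le n\Var(G_n)\le a_n^{n-1}\Var(W_n).
\end{equation}

Now $W_n=Y\int_0^1e^{tY/n}\,dt$ tends to $Y$ pointwise, and
\[ |W_n|\le|Y|\max\big\{1,|Z_1|^{\delta/4}\big\}\le|Y|+K|Z_1|^{\delta/2}, \]
where $K:=\sup_{r\ge1}(\pi+\log r)r^{-\delta/4}$. The last term is in $L^2$.
Dominated convergence gives $E[W_n]\to E[Y]$, and also $E[|W_n|^2]\to E[|Y|^2]$ if $Y\in L^2$.
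If $Y\notin L^2$, the latter limit holds by Fatou's lemma.
Hence
\[ \Var(W_n)\to\Var(Y),\qquad
b_n=\left|1+\frac{E[W_n]}n\right|^2=1+\frac{2\re E[Y]+o(1)}n . \]
So the lower bound in \eqref{sandwich} tends to $e^{2\re E[Y]}\Var(Y)$, the right-hand side of \eqref{limit-G}.
If this is infinite, we are done.
Otherwise $a_n=b_n+O(n^{-2})$, and the upper bound has the same limit.
\end{proof}

\begin{Rem}\label{rem-G}
If $E[\log|Z_1|]=-\infty$, no convention for the resulting product $0\cdot\infty$ makes \eqref{limit-G} true.
Take $\alpha=0$ and $X_1=e^{-V}$, where $P(V>v)=\min\{1,c/v\}$ for $v>0$ and $c>0$ is fixed. Then
\[ -E[W_n]=\int_0^\infty e^{-v/n}P(V>v)\,dv=c\log n+O(1). \]
Also $\frac12\min\{V,n\}\le-W_n\le\min\{V,n\}$, so $\Var(W_n)$ has exact order $n$.
Thus $a_n$ and $b_n$ are both $1-(2c\log n+O(1))/n$, and by \eqref{sandwich}, $n\Var(G_n)$ has exact order $n^{1-2c}$.
It tends to $\infty$ for $c<1/2$ and to $0$ for $c>1/2$.
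\end{Rem}

\section{Limit theorem for the mean generated by a M\"obius transformation}

Here $\beta:=\im\alpha>0$. Put
\[ J_n:=\frac1n\sum_{j=1}^n\frac1{Z_j},\qquad m:=E\left[\frac1{Z_1}\right], \]
so that $C_n=1/J_n-\alpha$. We have
\begin{equation}\label{basic}
|1/Z_j|\le1/\beta,\qquad-\im(1/Z_j)=\beta|Z_j|^{-2}>0 .
\end{equation}
In particular $m$ exists, and neither $m$ nor $J_n$ vanishes.

\begin{Thm}[variance of the M\"obius mean]\label{thm-C}
Let $\alpha\in\HH$ and $X_1\in L^{0+}$. Then
\[ \lim_{n\to\infty}n\Var(C_n)=\frac{\Var(1/Z_1)}{|m|^4}. \]
More precisely, if $\|Z_1\|_\delta<\infty$ and $n\ge12/\delta$, then
\begin{equation}\label{rate}
\left|\sqrt{n\Var(C_n)}-\frac{\sqrt{\Var(1/Z_1)}}{|m|^2}\right|
\le\frac{36\,\|Z_1\|_\delta^2}{\beta^3|m|^2\sqrt n}.
\end{equation}
\end{Thm}

The limit is \cite[Theorem 3.1]{AOO1}. The bound \eqref{rate} is a by-product of the proof.

\begin{proof}
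We start from the identity
\[ \frac1{J_n}=\frac1m-\frac{J_n-m}{m^2}+\frac{(J_n-m)^2}{m^2J_n}. \]
The standard deviation is a seminorm that vanishes on constants and is at most the $L^2$ norm.
Since $\Var(J_n)=\Var(1/Z_1)/n$, the triangle and H\"older inequalities give
\begin{equation}\label{triangle}
\left|\sqrt{\Var(C_n)}-\frac{\sqrt{\Var(1/Z_1)}}{|m|^2\sqrt n}\right|
\le\frac{\|J_n-m\|_6^2\,\|1/J_n\|_6}{|m|^2}.
\end{equation}

To bound the first norm, put $\xi_j:=1/Z_j-m$ and expand $|\sum_j\xi_j|^6=(\sum_j\xi_j)^3(\sum_j\overline{\xi_j})^3$.
A term in which some index occurs exactly once has mean zero.
Every other term has at most three distinct indices.
There are at most $3^6n^3$ of these, each bounded by $(2/\beta)^6$.
Hence $\|J_n-m\|_6\le6/(\beta\sqrt n)$.

For the second norm, \eqref{basic} and the arithmetic-geometric mean inequality give
$|J_n|\ge\frac\beta n\sum_j|Z_j|^{-2}\ge\beta\prod_j|Z_j|^{-2/n}$.
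By independence, for $p>0$ and $n\ge2p/\delta$,
\begin{equation}\label{inverse}
\|1/J_n\|_p\le\beta^{-1}\|Z_1\|_{2p/n}^2\le\beta^{-1}\|Z_1\|_\delta^2 .
\end{equation}
Inserting both bounds into \eqref{triangle}, with $p=6$, proves \eqref{rate}.
\end{proof}

\begin{Rem}
(i) The hypothesis $X_1\in L^{0+}$ is necessary in both theorems.
Indeed, $|G_n+\alpha|$ and $|C_n+\alpha|$ are at least $\min_{j\le n}|Z_j|$.
If either mean is in $L^2$ for one $n$, then $t^2P(|Z_1|>t)^n$ is bounded in $t>0$, so $\|Z_1\|_\delta<\infty$ for $\delta<2/n$.

(ii) The argument extends to other generators.
If $g=f^{-1}$ is holomorphic near $s_0=E[f(X_1)]$, then for some constant $K$,
\[ |g(s)-g(s_0)-g'(s_0)(s-s_0)|\le K|s-s_0|^2(1+|g(s)|) \]
on the whole domain of $g$.
This follows from Taylor's theorem near $s_0$ and from the triangle inequality elsewhere.
The same proof therefore gives \eqref{goal} whenever $f(X_1)\in L^6$ and $\limsup_n\|M_n\|_6<\infty$.
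These moment conditions are stronger than those stated in \cite[Theorem 3.2]{AOO2}, so we do not claim that more general theorem.
\end{Rem}

\section{Point estimation for the Cauchy location and scale}

Following McCullagh \cite{McCullagh}, we combine the location $\mu\in\mathbb R$ and the scale $\sigma>0$ into $\gamma:=\mu+\sigma i$.
From now on $X_1$ has the Cauchy density
\[ q(x)=\frac{\sigma}{\pi(x-\gamma)(x-\overline\gamma)}, \]
so $\|Z_1\|_\delta<\infty$ for every $\delta<1$.
For completeness we deduce \cite[Theorems 4.2 and 4.4]{AOO1}.
The arguments in this section are essentially those of \cite[Section 4]{AOO1}, where other estimators are surveyed.
An exact finite-sample variance of $G_n$ for $\alpha=0$ is in \cite[Proposition 2.5]{AOO3}.

\begin{Lem}[Poisson formula]\label{poisson}
Let $h$ be holomorphic near $\overline{\HH}\setminus\{-\alpha\}$ and bounded on that set by a multiple of $|z+\alpha|^{1/2}+|z+\alpha|^{-1/2}$.
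Then $E[h(X_1)]=h(\gamma)$.
\end{Lem}

\begin{proof}
The bound makes $hq$ integrable on $\mathbb R$.
Integrate $hq$ around the upper half-disc of radius $R$, with an indentation of radius $\varepsilon$ at $-\alpha$ if $\alpha$ is real.
The arcs contribute $O(R^{-1/2})$ and $O(\varepsilon^{1/2})$.
The only singularity inside is $\gamma$, with residue $h(\gamma)/(2\pi i)$.
\end{proof}

\subsection{Geometric mean}

\begin{Thm}
Let $\alpha\in\overline{\HH}$ and $\theta:=\arg(\gamma+\alpha)$.\\
(i) $E[G_n]=\gamma$ for $n\ge2$.\\
(ii) $G_n\to\gamma$ almost surely and in $L^p$ for all $0<p<\infty$.\\
(iii) $n\Var(G_n)\to2|\gamma+\alpha|^2\big(E[(\arg Z_1)^2]-\theta^2\big)$.
For real $\alpha$ this limit equals $2|\gamma+\alpha|^2\theta(\pi-\theta)$.
\end{Thm}

\begin{proof}
(i) Lemma \ref{poisson} gives $E[Z_1^{1/n}]=(\gamma+\alpha)^{1/n}$, and the factors are independent.

(ii) The variable $Y=\log Z_1$ is in $L^2$, and $E[Y]=\log(\gamma+\alpha)$ by the lemma.
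The strong law of large numbers gives almost sure convergence.
For every $p$ we have $\|G_n+\alpha\|_p=\|Z_1\|_{p/n}\le\|Z_1\|_{1/2}$ once $n\ge2p$.
Convergence in every $L^p$ follows by uniform integrability.

(iii) The lemma also gives $E[(Y-E[Y])^2]=0$.
Taking real parts shows $\Var(\re Y)=\Var(\im Y)$, so $\Var(Y)=2(E[(\arg Z_1)^2]-\theta^2)$.
Now apply Theorem \ref{thm-G}.
For real $\alpha$, the variable $\arg Z_1$ has values in $\{0,\pi\}$ and mean $\theta$, so its second moment is $\pi\theta$.
\end{proof}

\subsection{M\"obius mean}

\begin{Thm}
Let $\alpha\in\HH$.\\
(i) $E[C_n]=\gamma$ for $n\ge3$.\\
(ii) $C_n\to\gamma$ almost surely and in $L^p$ for all $0<p<\infty$.\\
(iii) $n\Var(C_n)\to\sigma|\gamma+\alpha|^2/\im\alpha$.
\end{Thm}

\begin{proof}
(i) By \eqref{inverse} with $p=1$ and $\delta=2/3$, the variable $1/J_n$ is integrable.
The rational function $F(z_1,\dots,z_n):=n/\sum_j(z_j+\alpha)^{-1}$ is bounded on $\overline{\HH}$ in each variable when the others are fixed in $\overline{\HH}$, because every summand has negative imaginary part.
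Fubini's theorem and $n$ applications of Lemma \ref{poisson} give $E[1/J_n]=F(\gamma,\dots,\gamma)=\gamma+\alpha$.

(ii) The lemma gives $m=1/(\gamma+\alpha)$.
Thus $C_n\to\gamma$ almost surely by the strong law, and \eqref{inverse} supplies the uniform integrability.

(iii) By \eqref{basic}, $E[|Z_1|^{-2}]=-\beta^{-1}\im m=(1+\sigma/\beta)|m|^2$.
Hence $\Var(1/Z_1)=\sigma|m|^2/\beta$, and Theorem \ref{thm-C} gives the limit.
\end{proof}

\end{document}
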